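# Trust regions for which the RLT relaxation of a linear cut is exact

Claude

*Autonomous unpublished manuscript*

**Abstract** The SOC-RLT relaxation of the trust region subproblem has no gap when the unit ball is cut by non-intersecting linear constraints. This paper asks which other trust regions behave in this way. Let $G\subset\mathbb R^n$, $n\ge2$, be a convex body. We give the relaxation the exact convex hull of $(x,xx^T)$ over $G$, and we impose one linear cut through the interior of $G$ by multiplying it with every linear inequality valid for $G$. The cut is called exact if no quadratic objective has a gap. We show that the section made by an exact cut is an ellipsoid, unless $n=3$ and it is a triangle. When $G$ is smooth along the cut, the cut is exact if and only if $G$ lies in a convex quadric from which the feasible set is obtained by this cut and at most countably many others, all non-intersecting. It follows that ellipsoids and triangles are the only bodies for which every cut is exact. We also determine the full-dimensional, irredundant constraint systems on the ball for which the SOC-RLT relaxation never has a gap: either the linear constraints do not intersect in the open ball, or the feasible set is a triangle, a quadrilateral or a tetrahedron.

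**Keywords** Trust-region subproblem · Reformulation-linearization technique · Semidefinite programming · Completely positive cones · Characterizations of ellipsoids

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26 · 52A20

## 1 Introduction

The *extended trust region subproblem* is

$$v(T_m):=\min_x\left\{x^TQx+c^Tx:\ \|x\|\le1,\ \ a_i^Tx\le b_i\ \ (i=1,\dots,m)\right\}.\tag{$T_m$}$$

Multiplying each linear constraint by the others and by the ball constraint, as in the reformulation-linearization technique (RLT) [12], gives the *SOC-RLT relaxation*

$$\begin{aligned}v(R_m):=\min_{x,X}\quad&Q\bullet X+c^Tx\\ \text{s.t.}\quad&\operatorname{trace}(X)\le1,\quad X\succeq xx^T\\&\|b_ix-Xa_i\|\le b_i-a_i^Tx&&1\le i\le m\\&b_ib_j-b_ja_i^Tx-b_ia_j^Tx+a_i^TXa_j\ge0&&1\le i<j\le m.\end{aligned}\tag{$R_m$}$$

We write $\mathcal F(T_m)$ and $\mathcal F(R_m)$ for the feasible sets. For a compact set $G$, let $\mathcal H(G):=\operatorname{conv}\{(x,xx^T):x\in G\}$. Then $v(R_m)=v(T_m)$ for all $(Q,c)$ if and only if $\mathcal F(R_m)=\mathcal H(\mathcal F(T_m))$.

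Sturm and Zhang [14] proved this equality for $m=1$. Building on Ye and Zhang [17], Burer and Anstreicher [3] proved it for two parallel constraints, and they found an instance with two intersecting constraints that has a gap. Burer and Yang [5, Proposition 3] then established the following result for all $m$.

**Theorem (Burer and Yang)** *If $\mathcal F(T_m)\ne\emptyset$ and no feasible $x$ with $\|x\|<1$ makes two of the linear constraints tight, then $v(R_m)=v(T_m)$ for all $(Q,c)$.*

Later work has given exact formulations for two balls [2, 9] and for ellipsoidal hollows inside a set whose hull is known [15]. Stronger valid constraints have also been found for cases with a gap [4, 7]. We are not aware of a converse that deduces the shape of the feasible set from the absence of a gap.

The proof in [5] suggests how to look for one. It adds the constraints one at a time, assuming at each step that the hull for the earlier ones is known. Its key lemma says that $(b_i-a_i^Tx)^{-1}(b_ix-Xa_i)$ is a feasible point. Both ingredients make sense without a ball.

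Let $G\subset\mathbb R^n$ be any convex body, that is, a compact convex set with nonempty interior. Let $K$ be the cone generated by $\{1\}\times G$. A *cut* is an inequality $a^Tx\le b$ whose hyperplane meets $\operatorname{int}G$. It leaves the feasible set $G_+:=\{x\in G:a^Tx\le b\}$ and makes the *section* $G_0:=\{x\in G:a^Tx=b\}$. Define

$$\mathcal R(G;a,b):=\left\{(x,X)\in\mathcal H(G):\ \begin{pmatrix}b-a^Tx\\ bx-Xa\end{pmatrix}\in K\right\}\ \supseteq\ \mathcal H(G_+).\tag{1}$$

This relaxation enforces every quadratic inequality valid for $G$, together with the product of the cut and every linear inequality valid for $G$. The conic constraint in (1) is the perspective form of RLT used in [18]. We call the cut *exact* if equality holds in (1).

In this paper, we ask which cuts of which convex bodies are exact. For $n\ge2$, we prove the following.

- If a cut is exact, then $G_0$ is an ellipsoid, or $n=3$ and $G_0$ is a triangle (Theorem 1). This needs no assumption on $G$.
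- If $G$ is smooth along the cut, then the cut is exact if and only if $G$ lies in a convex quadric and $G_+$ is obtained from that quadric by this cut and at most countably many others, all non-intersecting (Theorem 2).

The sufficiency in Theorem 2 is deduced from the theorem of Burer and Yang. The necessity is the new part: a single exact cut forces both of their hypotheses, the quadric and the non-intersection, on the entire feasible set. Thus, up to projective transformations and limits, their theorem already contains every exact cut along which the body is smooth.

The last section draws two consequences. First, the theorem of Sturm and Zhang characterizes ellipsoids, with the triangle as the only exception. Second, we list all full-dimensional, irredundant constraint systems for which $(R_m)$ never has a gap. In [5], non-intersection is presented as the dividing line on the strength of the example from [3]. We show that it is the dividing line for each individual system, with exactly three exceptional shapes.

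## 2 Sturm and Zhang's theorem revisited

We first pass to homogeneous notation and look at two small examples. Put $s(v):=bv_0-a^Tx$ for $v=(v_0,x)\in\mathbb R^{n+1}$, and let

$$s^\perp:=\{v:s(v)=0\},\qquad K_0:=K\cap s^\perp,\qquad K_+:=\{v\in K:s(v)\ge0\}.$$

Let $K^*$ be the cone of linear forms that are nonnegative on $K$. Let $\mathcal C(K)$ be the closed cone of finite sums $Y=\sum_kv_kv_k^T$ with $v_k\in K$. For a linear form $t$ and a quadratic form $q$, such a matrix satisfies $Yt=\sum_kt(v_k)v_k$ and $q\bullet Y=\sum_kq(v_k)$. The cut is exact if and only if

$$Y\in\mathcal C(K),\quad Ys\in K\qquad\Longrightarrow\qquad Y\in\mathcal C(K_+).\tag{2}$$

Property (2) is invariant under linear changes of coordinates in $\mathbb R^{n+1}$. The theorem of Sturm and Zhang says that it holds for every cut of the second-order cone.

A second source of exact cuts is the following known fact; see [1].

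**Lemma 1** *Let $P=\{v:t_i(v)\ge0,\ i=1,\dots,k\}$ be a pointed cone with $k\le4$. If $Y\succeq0$ and $t_i(Yt_j)\ge0$ for all $i,j$, then $Y\in\mathcal C(P)$.*

*Proof* The matrix $A$ with rows $t_i$ has full column rank, and $AYA^T$ is doubly nonnegative of order at most four. By [11], $AYA^T=\sum_\ell u_\ell u_\ell^T$ with $u_\ell\ge0$. Each $u_\ell$ lies in the range of $A$, so $u_\ell=Av_\ell$ with $v_\ell\in P$. Hence $Y=\sum_\ell v_\ell v_\ell^T$. ∎

So every cut of a triangle is exact. A cut of a tetrahedron that leaves a smaller tetrahedron is exact as well.

On the other hand, take $G=[0,1]^2$ and the cut $x_1+x_2\ge\frac12$. The concave function

$$f(x)=x_1(1-x_1)+x_2(1-x_2)-\tfrac12(1-x_1)(1-x_2)$$

vanishes at the five vertices of $G_+$, so its minimum there is $0$. Let $Y$ be the moment matrix of the uniform distribution on $(0,0)$, $(1,0)$ and $(0,1)$. Then $Ys=\frac16(1,1,1)^T\in K$, while the mean of $f$ is $-\frac16$. So this cut is not exact.

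The difference between the examples is the following. We will see that an exact cut, along which the body is smooth, requires a quadric that contains $G$, is tangent to $G$ along the cut, and passes through every extreme point that the cut retains. The ball is its own such quadric. For the square, no conic has these properties.

## 3 Preliminaries

Throughout, $n\ge2$. We denote the symmetric bilinear form of a quadratic form $q$ by $q(u,v)$. The *rim* is the set of nonzero vectors in $\partial K\cap s^\perp$; it spans $s^\perp$. Part of Sect. 4 uses the following smoothness assumption, and we say so whenever it is needed.

**Assumption 1** At each point of $\partial G$ on the hyperplane $a^Tx=b$, the body $G$ has a unique supporting hyperplane.

**Lemma 2**

(a) *The cut is exact if and only if every quadratic form $q$ that is nonnegative on $K_+$ can be written as $q=q'+st$, with $q'$ nonnegative on $K$ and $t\in K^*$.*

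(b) *Let $W\not\subseteq s^\perp$ be a subspace meeting $\operatorname{int}K\cap s^\perp$. If the cut is exact for $K$, then it is exact for $K\cap W$. Assumption 1 also passes from $K$ to $K\cap W$.*

*Proof* (a) The dual of $\mathcal C(K)$ is the cone of forms nonnegative on $K$. The dual of $\{Y:Ys\in K\}$ is $\{st:t\in K^*\}$. These two closed cones lie in the pointed cone of forms nonnegative on $K_+$, so their sum is closed. Now dualize (2).

(b) In any decomposition $Y=\sum_kv_kv_k^T$, the vectors $v_k$ lie in the range of $Y$. This gives the first statement. Since $W$ meets $\operatorname{int}K$, every linear form on $W$ that is nonnegative on $K\cap W$ extends to a member of $K^*$. This gives the second. ∎

**Lemma 3**

(a) *If $q\ge0$ on $K$ and $q(p)=0$ for some $p\in K$, then $q(p,\cdot)\in K^*$.*

(b) *If a quadratic form $f$ is nonnegative on $K_0$, then $f\ge-Cs$ on $\{1\}\times G_+$ for some constant $C$.*

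(c) *Under Assumption 1, let $q_1$ and $q_2$ be nonnegative on $K$, agree on $s^\perp$, and vanish on the rim. If each has a zero in $K\setminus K_0$, then $q_1=q_2$.*

*Proof* For (a), expand $q(p+\epsilon y)\ge0$ with $y\in K$. For (b), fix $y\in K$ with $s(y)=-1$. If $v\in K_+$, then $v+s(v)y\in K_0$, and we expand $f(v+s(v)y)\ge0$.

For (c), write $q_1-q_2=su$ with $u$ linear. For $p$ in the rim,

$$q_1(p,\cdot)-q_2(p,\cdot)=\tfrac12u(p)\,s.$$

By (a) and Assumption 1, the left side is a multiple of a member of $K^*$. Because $s$ takes both signs on $K$, we get $u(p)=0$. The rim spans $s^\perp$, so $q_1-q_2=\gamma s^2$ for a constant $\gamma$. Evaluating at the two zeros gives $\gamma\le0$ and $\gamma\ge0$. ∎

Call $z=(1,x)$ *round* if $x$ is a farthest point of $G$ from some $y\in\mathbb R^n$. The next lemma is the usual argument behind Straszewicz's theorem.

**Lemma 4** *For each round $z$ there is $t_z\in K^*$ with $t_z(z)=0$ and $t_z(v)\ge\|v-z\|^2$ on $\{1\}\times G$. Every extreme point of $\{1\}\times G$ is a limit of round points.*

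*Proof* Take $t_z(1,x'):=2(x-y)^T(x-x')$. The required inequality is a rearrangement of $\|x'-y\|^2\le\|x-y\|^2$. As $\rho\to\infty$, the farthest points from $-\rho u$ approach the maximum of $u^Tx$ over $G$. Hence $\{1\}\times G$ is the convex hull of the closure of the round points, and that closure contains every extreme point. ∎

Finally, we use two classical facts about the sections of a convex body by two-dimensional planes through a fixed interior point. If all of them are ellipses, the body is an ellipsoid [6] (see also [13]). If all of them are polygons, the body is a polytope [10].

**Lemma 5** *Let $D\subset\mathbb R^d$, $d\ge3$, be a convex body. If every two-dimensional plane meeting $\operatorname{int}D$ cuts $D$ in an ellipse or a triangle, then $D$ is an ellipsoid.*

*Proof* These planes form a connected set, and the section depends continuously on the plane. A two-dimensional limit of ellipses is an ellipse, and likewise for triangles. So all the sections are of one type.

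If they were triangles, a three-dimensional section of $D$ through an interior point would be a polytope. A plane separating one of its edges from the remaining vertices would cross at least four edges, a contradiction. So the sections are ellipses. ∎

## 4 The result

We begin with the section $G_0$, for which no smoothness is needed.

**Proposition 1** *Suppose the cut is exact. Let $q_0$ be a quadratic form on $s^\perp$ that is nonnegative on $K_0$, and let $Z$ be its zero set in $K_0$. If $Z$ spans $s^\perp$, then $Z$ contains every extreme ray of $K_0$.*

*Proof* Extend $q_0$ to a quadratic form $f$ on $\mathbb R^{n+1}$. Let $\ell$ be any linear form that is positive on $Z\setminus\{0\}$. We will show that $\ell\ge0$ on $K_0$. By separation, this implies that $K_0$ is the convex cone generated by $Z$, which proves the proposition.

Work on the compact set $B:=\{1\}\times G_+$. By Lemma 3(b), for every large $M$ the form $f+Ms\ell$ is nonnegative near $Z\cap B$. It is positive near each other point of $K_0\cap B$. So it is nonnegative on a neighborhood of $K_0\cap B$ in $B$. Outside that neighborhood, $s$ is bounded away from zero. Hence there is $M'$, depending on $M$, such that

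$$q:=f+Ms\ell+M's^2\ \ge\ 0\quad\text{on }K_+.$$

By Lemma 2(a), $q=q'+st_M$ with $q'\ge0$ on $K$ and $t_M\in K^*$. Fix $y_\pm\in K$ with $s(y_\pm)=\pm1$. For $p\in Z$ we have $q'(p)=0$, so Lemma 3(a) gives

$$0\le q'(p,y_\pm)=f(p,y_\pm)\pm\tfrac12\bigl(M\ell(p)-t_M(p)\bigr).$$

Thus $M\ell(p)-t_M(p)$ stays bounded as $M\to\infty$. Since $Z$ spans $s^\perp$, it follows that $t_M/M\to\ell$ on $s^\perp$. Each $t_M$ is nonnegative on $K_0$, and so is $\ell$. ∎

**Theorem 1** *If the cut is exact, then $G_0$ is an $(n-1)$-dimensional ellipsoid, or $n=3$ and $G_0$ is a triangle.*

*Proof* For $n=2$ the section is a segment, and there is nothing to prove.

Let $n=3$. The ellipse of least area containing $G_0$ touches it in three non-collinear points [8]. By Proposition 1, all extreme points of $G_0$ lie on this ellipse.

If $G_0$ is not the whole ellipse, it therefore has an edge, supported by a linear form $\ell_1$. Choose an extreme point $z$ off that edge, and let $\ell_2$ define the tangent to the ellipse at $z$. With the natural signs, $\ell_1\ell_2$ is nonnegative on $K_0$, and its zeros span $s^\perp$. By Proposition 1, every extreme point lies on the edge or equals $z$. So $G_0$ is a triangle.

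Let $n\ge4$. By Lemma 2(b) and the case $n=3$, every two-dimensional section of $G_0$ through its relative interior is an ellipse or a triangle. Lemma 5 completes the proof. ∎

Both alternatives occur, by Sect. 2. We now turn to the rest of $G_+$. The next proposition, which also needs no smoothness, extends inequalities from the section to the whole body.

**Proposition 2** *Suppose the cut is exact. Let $q_0$ be a quadratic form on $s^\perp$ that is nonnegative on $K_0$, and let $z$ be round with $s(z)>0$. Then $q_0$ extends to a form $q'$ that is nonnegative on $K$ and vanishes at $z$.*

*Proof* Let $\pi$ be the projection onto $s^\perp$ along $z$, and put $f:=q_0\circ\pi$. On $\{1\}\times G_+$ we have $f(v)\ge-C\|v-z\|^2$, because $\pi z=0$. By Lemma 3(b) we also have $f(v)\ge-Cs(v)$ there, after increasing $C$.

Take $t_z$ from Lemma 4. Near $z$, the form $s$ is bounded below by a positive constant, and $t_z(v)\ge\|v-z\|^2$. Away from $z$, the form $t_z$ is bounded below by a positive constant. So $q:=f+Mst_z$ is nonnegative on $K_+$ for large $M$.

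Write $q=q'+st$ as in Lemma 2(a). Then $q'=q_0$ on $s^\perp$, and $0\le q'(z)=-s(z)t(z)\le0$. ∎

A *quadric cone* is a set $E\subset\mathbb R^{n+1}$ that, in suitable linear coordinates, is

$$\{v:v_0\ge\|(v_1,\dots,v_n)\|\}\qquad\text{or}\qquad\{v:v_0\ge\|(v_1,\dots,v_{n-1})\|\}.$$

If $E\supseteq K$, then $\{x:(1,x)\in E\}$ is a *convex quadric* containing $G$. In the first case it is a solid ellipsoid, a solid paraboloid, or the convex side of a sheet of a hyperboloid. In the second case it is a solid elliptic cylinder or cone.

Suppose that the cut is exact and that Assumption 1 holds. Then $G_0$ is smooth, so it is an ellipsoid by Theorem 1. Hence $K_0$ is one half of $\{J_0\ge0\}$ for a form $J_0$ on $s^\perp$ of signature $(1,n-1)$. We will use the self-duality of this cone: $J_0(w,\cdot)$ is nonnegative on $K_0$ if and only if $w\in K_0$.

**Proposition 3** *Under Assumption 1, suppose the cut is exact. Then $J_0$ extends to a form $J$ that is nonnegative on $K$ and vanishes on every extreme ray of $K$ with $s>0$. Moreover, there are $e$ with $s(e)=1$ and $\kappa\ge0$ such that*

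$$J(w+\sigma e)=J_0(w)-\kappa\sigma^2\qquad(w\in s^\perp,\ \sigma\in\mathbb R),$$

*and $K$ lies in the quadric cone $E:=\{w+\sigma e:\ w\in K_0,\ J_0(w)\ge\kappa\sigma^2\}$.*

*Proof* For each round $z$ with $s(z)>0$, Proposition 2 gives an extension of $J_0$ that is nonnegative on $K$ and vanishes at $z$. By Lemma 3(c), all these extensions are the same form $J$. By Lemma 4, such points $z$ exist and $J$ vanishes on every extreme ray with $s>0$.

Since $J_0$ is nondegenerate, some $e$ with $s(e)=1$ is $J$-orthogonal to $s^\perp$. Put $\kappa:=-J(e)$. Let $v=w+\sigma e\in K$. For every $p$ in the rim, Lemma 3(a) gives $J_0(p,w)=J(p,v)\ge0$. So $w\in K_0$, and therefore $K\subseteq E$. Taking for $v$ a zero of $J$ with $\sigma>0$ gives $\kappa\sigma^2=J_0(w)\ge0$, so $\kappa\ge0$. ∎

Note that $\operatorname{int}E=\{v\in E:J(v)>0\}$, and that $J(p,\cdot)>0$ on $\operatorname{int}E$ for every $p$ in the rim.

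We have found the quadric. To obtain non-intersection, we apply Proposition 3 again in planar sections.

**Proposition 4** *In the setting of Proposition 3, let $x\in\partial K\cap\operatorname{int}E$ with $s(x)>0$. Let $t\in K^*$ be nonzero with $t(x)=0$, and put $\Phi:=K\cap t^\perp$. Then $s>0$ on $\Phi\setminus\{0\}$, and $\Phi=E\cap t^\perp$.*

*Proof* Suppose $t$ vanishes at a nonzero $p\in K_0$. Then $p$ is in the rim, and Assumption 1 makes $t$ a positive multiple of $J(p,\cdot)$. This is impossible, since $J(p,x)>0$. So $\Phi\cap K_0=\{0\}$. As $\Phi$ is a pointed convex cone containing $x$, the first assertion follows.

Next we claim that there is $z\in K$ with

$$J(z)=0,\qquad s(z)>0,\qquad t(z)>0.\tag{3}$$

If some extreme ray with $s>0$ lies outside $\Phi$, we take $z$ on it. Otherwise $K_+=K_0+\Phi$. Fix $p$ in the rim. If $J(p,\cdot)$ were positive on $\Phi\setminus\{0\}$, then $J(p,\cdot)-\epsilon s$ would belong to $K^*$ for small $\epsilon>0$ and would vanish at $p$, contrary to Assumption 1. So $J(p,y)=0$ for some nonzero $y\in\Phi$. Then $y\notin\operatorname{int}E$, so $J(y)=0$, and $z:=p+y$ satisfies (3).

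Let $w$ be a vector in the relative interior of $K_0$ that is not in $\operatorname{span}(x,z)$, and put $W:=\operatorname{span}(x,z,w)$. By Lemma 2(b), Proposition 3 applies to the three-dimensional cone $K\cap W$ and the restriction of $J_0$. It gives a form $J_W$ that vanishes on every extreme ray of $K\cap W$ with $s>0$. The restriction of $J$ to $W$ vanishes at $z$, so it equals $J_W$ by Lemma 3(c).

Since $J(x)>0$, the vector $x$ is not on an extreme ray of $K\cap W$. But $x$ lies in the face $\Phi\cap W$. Hence $x$ is interior to $\Phi\cap W$ within the two-dimensional space $W\cap t^\perp$. In particular,

$$x\pm\epsilon\bigl(t(w)z-t(z)w\bigr)\in\Phi\qquad\text{for small }\epsilon>0.$$

The map $w\mapsto t(w)z-t(z)w$ is an isomorphism from $s^\perp$ to $t^\perp$, and $w$ ranges over a nonempty open set. So $x$ is an interior point of $\Phi$ within $t^\perp$.

The same argument applies to every point of $\Phi\cap\operatorname{int}E$. This set is therefore nonempty, open and closed in the convex set $t^\perp\cap\operatorname{int}E$, and so equals it. Taking closures gives $\Phi=E\cap t^\perp$. ∎

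For the converse, consider a quadric cone $E\supseteq K$ and an empty, finite or countable family of linear forms $s_i$ such that

$$K_+=\{v\in E:\ s(v)\ge0,\ \ s_i(v)\ge0\text{ for all }i\},\tag{4}$$

$$\text{no }v\in\operatorname{int}E\text{ makes two of the forms }s,s_1,s_2,\dots\text{ nonpositive.}\tag{5}$$

Condition (5) says that the caps removed from the open quadric are disjoint.

**Proposition 5** *If $K\subseteq E$ and (4) and (5) hold, then the cut is exact.*

*Proof* Discard every $s_i$ that is positive on $\operatorname{int}E$. By (5), each $s_i$ is nonnegative on $E\cap\{s\le0\}$. Together with (4), this gives $s_i\in K^*$.

Let $Y\in\mathcal C(K)$ with $Ys\in K$, and let $J$ be the quadratic form defining $E$. For $t\in K^*$ we have $Yt\in K$ and $s(Yt)=t(Ys)\ge0$. Also $s(Ys)\ge0$. Thus

$$Y\succeq0,\qquad J\bullet Y\ge0,\qquad Yt\in K_+\ \text{ for all }t\in K^*\cup\{s\}.\tag{6}$$

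We will use the following limit argument. Suppose $Y\in\mathcal C(P_j)$ for $j=1,2,\dots$, and every limit point of a sequence $v_j\in P_j$ lies in $K_+$. Then $Y\in\mathcal C(K_+)$. Indeed, by Carathéodory's theorem the decompositions need only a bounded number of vectors, each of squared norm at most $\operatorname{trace}(Y)$, and we pass to a subsequence.

*Case 1: $E$ is a second-order cone.* Choose coordinates in which it is the cone over the unit ball. By (6), $Y$ satisfies the homogenized constraints of the SOC-RLT relaxation for $s,s_1,\dots,s_j$. By (5) and the theorem of Burer and Yang, $Y\in\mathcal C(P_j)$ with $P_j:=\{v\in E:s,s_1,\dots,s_j\ge0\}$. If the family is infinite, let $j\to\infty$.

*Case 2: $E$ contains a line $\mathbb Re$.* Since $K_+$ is pointed, one of the forms $s,s_1,\dots$ is nonzero at $e$. If another vanished at $e$, or if two had the same sign at $e$, then moving parallel to $e$ from a suitable point of $\operatorname{int}E$ would violate (5). So we may scale $e$ to have $s(e)=1$, and there is at most one $s_i$, with $s_i(e)<0$.

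Put $L:=E\cap s^\perp$, and write $v=w+\sigma e$ and $J(v)=J_0(w)$. Define

$$t(v):=2J_0(g,w)-\beta\sigma$$

as follows. If $s_1$ is present, let $t$ be its positive multiple with $\beta=1$; then $g\in L\setminus\{0\}$ by (5). Otherwise let $\beta=0$, and let $g$ be in the relative interior of $L$. In both cases $t\in K^*$ and $K_+=\{w\in L,\ \sigma\ge0,\ t\ge0\}$.

For $\epsilon>0$, the form

$$J_\epsilon:=J+\epsilon st=J_0(w+\epsilon\sigma g)-\bigl(\epsilon\beta+\epsilon^2J_0(g)\bigr)\sigma^2$$

has signature $(1,n)$. It defines the second-order cone $E_\epsilon:=\{w+\epsilon\sigma g\in L,\ J_\epsilon\ge0\}$, which contains $K_+$. No point of $\operatorname{int}E_\epsilon$ has $s=t=0$. By (6), we have $J_\epsilon\bullet Y\ge0$ and $t(Ys)\ge0$, and both $Ys$ and $Yt$ lie in $E_\epsilon$. The theorem of Burer and Yang gives $Y\in\mathcal C(E_\epsilon\cap\{s,t\ge0\})$. Now let $\epsilon\to0$. ∎

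We can now state the main result.

**Theorem 2** *Under Assumption 1, the cut is exact if and only if there are a quadric cone $E\supseteq K$ and at most countably many linear forms $s_i$ satisfying (4) and (5).*

*Proof* Sufficiency is Proposition 5. For necessity, take $E$ from Proposition 3. Let $\Phi_i=E\cap s_i^\perp$, with $s_i\in K^*$, be the distinct faces given by Proposition 4. They are facets of $K$, so there are at most countably many.

Clearly $K_+$ is contained in the right side of (4). Conversely, let $v$ be in the right side, and choose $o\in\operatorname{int}K$ with $s(o)>0$. Every point of the half-open segment $[o,v)$ lies in $\operatorname{int}E$ and makes $s$ and all $s_i$ positive. By Proposition 4, no such point is in $\partial K$. Hence $v\in K$, which proves (4).

For (5), let $v\in\operatorname{int}E$ with $s_i(v)\le0$, and now choose $o\in\operatorname{int}K\cap s^\perp$. The segment $[o,v]$ lies in $\operatorname{int}E$ and meets $s_i^\perp$ at a point $x$, which is in the relative interior of $\Phi_i$. Since $s(x)>0$, we get $s(v)>0$.

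If also $s_j(v)\le0$, then the segment meets $\Phi_j$ as well. A segment starting in $\operatorname{int}K$ meets $\partial K$ at most once, so $x\in\Phi_j$. Thus $j=i$. ∎

Assumption 1 cannot be dropped. The cut of a tetrahedron in Sect. 2 is exact and has a triangular section, while (4) and (5) force an ellipsoidal one. Without smoothness we have the necessary condition of Theorem 1 and the sufficient condition of Proposition 5, but we do not claim a complete characterization.

## 5 Two consequences

Both consequences use one more observation about the plane. The conics in its proof have the same form as the lifted RLT inequalities of [16].

**Lemma 6** *Let $n=2$, and suppose the cut is exact. If an endpoint of $G_0$ lies in the relative interior of a segment in $\partial G$, then $G_+$ is a triangle or a quadrilateral.*

*Proof* Let $p\in\{1\}\times G$ be that endpoint and $p'$ the other. Define $q_0$ on $s^\perp$ by $q_0(p)=q_0(p')=0$ and $q_0(p,p')=1$. Let $z$ be round with $s(z)>0$, and take $q'$ from Proposition 2. By Lemma 3(a), the forms $T:=q'(p,\cdot)$ and $T':=q'(p',\cdot)$ support $K$ at $p$ and $p'$.

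The form $q'-2TT'$ has $p$ and $p'$ in its kernel, so

$$q'=2TT'+\gamma s^2$$

for a constant $\gamma$. On the boundary segment through $p$ we have $T=0$, and $s$ is not identically zero there. So $\gamma\ge0$, and $q'(z)=0$ forces $T(z)T'(z)=0$.

Thus $z$ lies on the edge through $p$, or it is joined to $p'$ by a segment in the boundary. At most one extreme point with $s>0$ is of each kind. By Lemma 4, $G$ has at most two extreme points with $s>0$. ∎

**Corollary 1** *Every cut of a convex body $G\subset\mathbb R^n$, $n\ge2$, is exact if and only if $G$ is an ellipsoid, or $n=2$ and $G$ is a triangle.*

*Proof* Sufficiency follows from [14] and Lemma 1. For necessity, first let $n=2$.

Suppose $\partial G$ contains a segment. Apply Lemma 6 to both sides of a cut through the midpoint of that segment. It shows that $G$ is a polygon, say with $k$ vertices. Cutting off a small corner leaves $k+1$ vertices, so $k=3$ by Lemma 6 again.

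Suppose $\partial G$ contains no segment. The boundary has at most countably many nonsmooth points, so some cut satisfies Assumption 1. Apply Proposition 3 to $s$ and to $-s$, with the same $J_0$. By Lemma 3(c), the two forms coincide. So $J$ vanishes on all of $\partial K$, which gives $K=E$. Hence $G$ is an ellipse.

For $n\ge3$, combine the planar case with Lemmas 2(b) and 5. ∎

For familiar trust regions, more is true: no cut at all is exact. By Theorem 1, this holds for every polytope of dimension at least four. It also holds for the $\ell_p$ ball with $1<p<\infty$ and $p\ne2$, in every dimension $n\ge2$.

To see the latter, note that an exact cut would make $J$ vanish on an open piece of the boundary, by Proposition 3. By analyticity, $J$ would then vanish on the whole boundary within some closed orthant. Since $J$ is positive at the center of the ball, a quarter of the curve $|x_1|^p+|x_2|^p=1$ would lie on a nondegenerate conic. But this curve meets its tangent at a coordinate axis to order $p$, whereas such a conic meets its tangents to order two.

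We end by returning to $(T_m)$.

**Corollary 2** *Let $n\ge2$. Suppose that $\mathcal F(T_m)$ has nonempty interior and that no linear constraint is redundant. Then $v(R_m)=v(T_m)$ for all $(Q,c)$ if and only if one of the following holds:*

(i) *no feasible $x$ with $\|x\|<1$ makes two linear constraints tight;*

(ii) *$n=2$ and $\mathcal F(T_m)$ is a triangle or a quadrilateral;*

(iii) *$n=3$ and $\mathcal F(T_m)$ is a tetrahedron.*

*Proof* Sufficiency follows from the theorem of Burer and Yang and from Lemma 1.

For necessity, write $F:=\mathcal F(T_m)$. Let $F_i$ be the facet of $F$ on which constraint $i$ is tight, and let $G^i$ be the body obtained by deleting that constraint. Then

$$\mathcal H(F)\subseteq\mathcal R(G^i;a_i,b_i)\subseteq\mathcal F(R_m)=\mathcal H(F).$$

So each constraint is an exact cut of $G^i$, with section $F_i$. Assume that (i) fails.

If $n=2$, then $F$ has a vertex in the open disk. Exactly two constraints are tight there; let $i$ be one of them. The vertex is interior to a segment in $\partial G^i$, so Lemma 6 gives (ii).

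Let $n\ge3$, and suppose $F_i$ is an ellipsoid. The hyperplane of each other constraint meets $F_i$ in at most one point, which lies on its relative boundary. So all but finitely many relative boundary points of $F_i$ lie on the unit sphere, and hence all do. Thus $F_i$ meets no other facet in the open ball. Since (i) fails, Theorem 1 now shows that $n=3$ and that some facet is a triangle.

The relative interior of an edge of a triangular facet lies in the open ball. So the edge is shared with another facet, which must also be a triangle. The union of the triangular facets is therefore closed and, away from their vertices, open in $\partial F$. Removing finitely many points does not disconnect $\partial F$. Hence $F$ is a polytope with triangular facets.

If $F$ is not a tetrahedron, some vertex has degree at least four. Choose an edge at this vertex and a plane $\Pi$ strictly separating that edge from the remaining vertices. Then $F\cap\Pi$ is a polygon with at least $4+3-2=5$ vertices. Each of them lies in the open ball and on exactly two facets of $F$.

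Let $F_i$ be a facet containing an edge of this polygon. By Lemma 2(b), constraint $i$ is an exact cut of $G^i\cap\Pi$. Lemma 6 then allows at most four vertices, a contradiction. So (iii) holds. ∎
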